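# Overcoming Underreaching in Semi-Supervised Learning: Hybrid Scattering Networks Propagate Labels in Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid scattering networks add diffusion wavelets to graph convolutional networks so that a few labels can inform distant nodes without oversmoothing. Existing theory shows that they can tell certain nodes apart, but not that they deliver the right information to each node. Here, we prove such a guarantee for label propagation, the classical model of semi-supervised learning on graphs. A single scattering network of depth $O(\log(N/\varepsilon)\log\log N)$ and polylogarithmic width computes the harmonic extension of the labels within $\varepsilon$ at every node. The same weights work for every connected graph of volume at most $N$ and every labeled set. For polynomially small $\varepsilon$, the depth is optimal up to the factor $\log\log N$, even among networks with arbitrary spectral filters and unlimited width. Polynomial depth is necessary if either long-range filters or adaptive node-wise operations are removed. The proof rests on a new estimate: node-wise attention over the diffusion scales of the unlabeled graph approximates the Green operator of any labeled set within a factor $O(\log\log N)$.

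## 1 Introduction

Semi-supervised learning on a graph asks a small number of labels to determine predictions at all other nodes. Graph convolutional networks (GCNs) [2] move information across one edge per layer. A shallow network therefore cannot see distant labels, which is known as *underreaching* [4]. A deep one averages so often that node representations tend to merge, which is known as *oversmoothing* [3].

Wenkel, Min, Hirn, Perlmutter and Wolf [1], building on [5], address both problems with *hybrid scattering networks*. These combine local channels with diffusion wavelets at dyadic scales, and in one variant each node attends to the scales it finds useful. The theory in [1] shows that a suitably chosen wavelet cascade separates two given nodes, provided that certain exact cancellations, called coincidental correspondences, do not occur. This leaves open the question that motivates the architecture. Can one shallow network carry label information correctly over any distance, on any graph?

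We study this question for the harmonic extension of Zhu, Ghahramani and Lafferty [6]. It is the limit of infinitely many averaging steps in which the known labels are held fixed. Thus it has unlimited range and never washes out the labels. However, it is not a graph filter. The relevant random walk stops at the first label it meets, whereas the wavelets describe a walk that ignores the labels. Correcting for this one step at a time takes polynomially many layers.

Our main contribution is to show that nearly logarithmically many layers suffice. The network is a Scattering GCN in the sense of [1]. Its weights depend only on the target accuracy and on a bound for the volume of the graph. We assume nothing about spectral gaps, geometry, or the placement of labels, and we allow coincidental correspondences. We also prove that the depth is nearly optimal, and that neither long-range filtering nor node-wise adaptivity achieves it alone.

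Sec. 2 discusses earlier work and Sec. 3 fixes notation. We construct the network in Sec. 4, state our results with proof sketches in Sec. 5, and conclude in Sec. 6. The appendix contains complete proofs.

## 2 Related Work

Graph scattering transforms [8], [9], [10] adapt Mallat's construction [7] to graphs, often through the diffusion wavelets of [11]. Their analysis has concentrated on stability, invariance and, in [1], node discriminability. It was already observed in [11] that dyadic powers of a diffusion invert the Laplacian *of that diffusion* in logarithmically many steps. The same idea handles propagation with a constant restart probability [12]. It does not handle labeled nodes, since these change the diffusion.

For local networks, Chebyshev acceleration makes the depth needed for restart diffusion essentially linear in its range, and locality prevents further gains [13]. Linear transformers invert Laplacians in logarithmic depth by repeated squaring [14], but they store the whole matrix, so their width is linear in the number of nodes. Parallel Laplacian solvers [15] construct new sparse graphs for each system. We know of no earlier subpolynomial depth bound for label propagation by a narrow network with a fixed filter bank.

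Our preconditioner belongs to the family of additive multilevel methods [16], [18]. Versions for irregular Euclidean domains appear in [17], where the analysis uses the geometry of a background mesh. We use potential theory instead, namely the ground state transform [22] and Maz'ya's truncation argument [19]. Hardy inequalities with hitting-time weights were recently obtained on Euclidean domains in [20], [21]. Our Lemma 5 is a discrete variant of the inequality with two independent exit times in [21].

Lemma 1 combines the multiplicative weights method [23] with a pointwise inequality of the type studied in [24]. Our lower bounds use gadgets in the style of [25] and the polynomial method of [26].

## 3 Geometric Deep Learning Background

### 3.1 Graph Signal Processing

Let $G=(V,E,w)$ be a connected graph with at least two nodes and all edge weights at least one. Let $W$ be its adjacency matrix and $D$ the diagonal matrix of degrees $d_v$. Throughout, $N\ge16$ is an integer bounding the *volume* $\sum_v d_v$. For unweighted graphs on $n\ge4$ nodes, one may take $N=n^2$. We set

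$$P:=\tfrac12(I+WD^{-1}),\qquad T:=D^{-1}PD,\qquad \Delta:=I-T .$$

The matrix $T$ is the transition matrix of the lazy random walk $(Z_t)$. It is self-adjoint for $\langle f,g\rangle:=\sum_v d_vf(v)g(v)$, and $0\preceq T\preceq I$. The norm $\|\cdot\|$ and the order $\preceq$ always refer to this inner product. Products of signals are taken node by node, and a signal next to a matrix acts as a diagonal matrix. The letter $C$ denotes universal constants.

For an edge $e=\{v,v'\}$, put $c_e:=d_vT(v,v')\ge\frac12$ and $|\nabla_ef|:=|f(v)-f(v')|$. The Dirichlet energy is

$$\mathcal E(f):=\langle f,\Delta f\rangle=\sum_e c_e|\nabla_ef|^2 .$$

### 3.2 Label Propagation

An *instance* consists of a graph $G$, a nonempty set $S\subseteq V$, and labels $y:S\to[0,1]$, which we extend by zero. Let $\mathcal F$ be the space of signals vanishing on $S$, and let $\Pi$ be multiplication by $\mathbf 1_{V\setminus S}$. Label propagation repeats the update $x\leftarrow y+\Pi Tx$. Its limit is the *harmonic extension*

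$$\bar y(v)=\mathbb E_v\,y(Z_\tau),\qquad \tau:=\min\{t\ge0:Z_t\in S\}.$$

Equivalently, $\bar y=y$ on $S$ and $\Pi\Delta\bar y=0$. Problems with several classes use one such signal per class.

Let $H$ be the restriction of $\Pi\Delta$ to $\mathcal F$. We call $H^{-1}$ the *Green operator* of $S$. Every signal satisfies $\|f\|_\infty\le\|f\|\le\sqrt N\|f\|_\infty$. Applying Cauchy–Schwarz along a path to $S$ gives

$$\|f\|_\infty^2\le2N\,\mathcal E(f)\quad(f\in\mathcal F),\qquad\text{and hence}\qquad (2N^2)^{-1}I\preceq H\preceq I. \tag{1}$$

### 3.3 Geometric Scattering

The diffusion wavelets used in [1] are $\Psi_0:=I-P$ and $\Psi_j:=P^{2^{j-1}}-P^{2^j}$ for $j\ge1$. They depend on $G$ alone. Since their sum telescopes,

$$T^{2^i}=D^{-1}(I-\Psi_0-\dots-\Psi_i)D. \tag{2}$$

## 4 Hybrid Scattering Networks

### 4.1 Scattering GCN

The input at node $v$ is $X^0[v]:=(d_v,\ d_v^{-1},\ \mathbf 1_S(v),\ y(v))$. In particular, nodes carry no identifiers. A *Scattering GCN* (Sc-GCN) consists of layers

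$$X^\ell=\big\Vert_c\ \big|F_cX^{\ell-1}\Theta_c^\ell+B_c^\ell\big|^{q_\ell},\qquad F_c\in\{I,\Psi_0,\dots,\Psi_J\},\quad q_\ell\in\{1,2\}, \tag{3}$$

followed by a node-wise affine readout. Here $\Vert$ concatenates channels, and each bias matrix has identical rows. The *width* is the largest number of columns of any $X^\ell$. This is the Sc-GCN of [1] with first-order scattering channels, local channels of radius zero, and residual parameter $\alpha=0$.

**Elementary operations.** We keep one column equal to $1$, so that node-wise affine maps can be absorbed into the next layer. Layers with $q_\ell=2$ compute products and signed filter responses exactly, because

$$xx'=\tfrac14\big(|x+x'|^2-|x-x'|^2\big),\qquad Fx=\tfrac14\big(|Fx+1|^2-|Fx-1|^2\big).$$

Layers with $q_\ell=1$ compute the clipping function

$$[x]:=\min\{1,\max\{0,x\}\}=\tfrac12(|x|-|x-1|+1).$$

They also preserve any signal with $|x|\le c$, since $x=\frac12(|x+c|-|x-c|)$. By Eq. 2, applying $T^{2^i}$ to a signal, for $i\le J$, takes three layers and $O(J)$ columns.

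### 4.2 Attention over Diffusion Scales

**Configuration.** Let $K=2^r$ be the smallest power of two with $K\ge13+3\log_2N$, so that $r=O(\log\log N)$. For $0\le k\le K$, put

$$\lambda_k:=2^{13-k},\qquad \rho_k:=(1+\lambda_k)^{-1},\qquad R_k:=(\Delta+\lambda_k)^{-1}=\sum_{s\ge0}\rho_k^{s+1}T^s .$$

Then $N^{-10}\le\lambda_K\le N^{-3}$. The matrix $R_k$ has nonnegative entries and is a low-pass filter at time scale $1/\lambda_k$.

**Probing module.** The signal $\psi_k(v):=\mathbb E_v\rho_k^\tau$ measures whether the walk from $v$ meets a label within this time scale. It increases with $k$. Computing it is itself a label propagation problem, so we work with a rough substitute.

**Definition 1** (Probe). A *probe at scale $k$* is a signal $u_k=R_k\mu$, where $\mu\ge0$ is supported on $S$, such that $1\le u_k\le9$ on $S$.

Outside $S$, a probe satisfies $u_k=\rho_kTu_k$. Hence $u_k(v)=\mathbb E_v[\rho_k^\tau u_k(Z_\tau)]$, and

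$$\psi_k\le u_k\le9\psi_k\quad\text{on }V. \tag{4}$$

To find probes, the network runs the following iteration for all $k$ in parallel. Here $\hat R_k$ approximates $R_k$, and $M:=\lceil12\ln(5N^{10})\rceil$:

$$\mu^0:=\lambda_k\mathbf 1_S,\qquad \mu^{j+1}:=\tfrac12\,\mu^j\,(3-\hat R_k\mu^j),\qquad \bar\mu_k:=\frac4M\sum_{j=0}^{M-1}\mu^j. \tag{5}$$

**Attention module.** Write each $1\le k<K$ as an odd multiple of $2^l$. We call $l\in\{0,\dots,r-1\}$ the *level* of $k$ and put $k^\pm:=k\pm2^l$. Thus $k$ is the midpoint of the dyadic interval from $k^-$ to $k^+$. With $\theta:=2^{-9}$, define

$$\phi_-(x):=[2-x/\theta],\qquad \phi_0(x):=[x/\theta]\,[2-2x],\qquad \phi_+(x):=[4x-1].$$

These functions are $2^9$-Lipschitz. The unnormalized attention paid to scale $k$ is the signal

$$\beta_k:=\phi_-(u_{k^-})\,\phi_0(u_k)\,\phi_+(u_{k^+})\in\mathcal F. \tag{6}$$

Each node thereby performs a soft binary search for a scale at which its walk begins to meet labels. As in the attention network of [1], the weights act on filters rather than on neighbors.

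**Residual correction.** The remaining layers repeatedly compute the high-pass residual $\Delta x$ of the current estimate $x$. They filter it by an approximation of

$$\mathcal B:=\sum_{k=1}^{K-1}\beta_kR_k\beta_k \tag{7}$$

and subtract a multiple of the result from $x$, with a momentum term.

## 5 Theory of Hybrid Scattering Networks

We begin with the limits of competing models. An *aggregate-combine GNN* (AC-GNN), as in [1], updates each node from its own features and degree and from the multiset of those of its neighbors. The next class also allows long-range filters.

**Definition 2** (Filter Network). A *filter network* has layers

$$X^\ell[v]=\operatorname{AGG}_\ell\big(X^0[v],\ (F^\ell_1X^{\ell-1})[v],\ (F^\ell_2X^{\ell-1})[v],\ \dots\big),$$

the last of which is its output. Each $\operatorname{AGG}_\ell$ is an arbitrary function. Each filter is a noncommutative polynomial in $W$ and in functions of $D$. Both may depend on $G$, but not on $S$ or $y$. The network is *non-adaptive* if every $\operatorname{AGG}_\ell$ is affine in the filter responses for each fixed value of $X^0[v]$.

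Filter networks allow all spectral filters, and they include GCN and both hybrid models of [1]. A cascade of $m$ wavelets counts as $m$ layers. Non-adaptive networks may still reset the labeled nodes in every layer.

**Theorem 1.** *The following bounds hold at every width, with error measured as $\|\text{output}-\bar y\|_\infty$.*

*(i) An AC-GNN of depth less than $m$ has error at least $1/6$ on some instance on the path with $3m+1$ nodes.*

*(ii) A non-adaptive filter network with error at most $1/8$ on all instances on the complete graph with $n\ge3$ nodes has depth at least $\sqrt{(n-2)/6}$.*

*(iii) For each $L\ge1$ there is an unweighted instance of volume $16L$ on which every filter network of depth $L$ has error at least $8^{-L}$.*

Part (i) is ordinary underreaching. Part (ii) shows that unlimited range does not by itself help. Part (iii) uses exact cancellations of the kind excluded by hypothesis in [1]. The proofs are in Appendix A.1.

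Our main result shows that scattering networks escape the first two bounds and almost attain the third.

**Theorem 2.** *For all $N\ge16$ and $0<\varepsilon\le\frac12$, there is an Sc-GCN of depth*

$$O\big(\log(N/\varepsilon)\,\log\log N\big)$$

*whose output $x$ satisfies $\|x-\bar y\|_\infty\le\varepsilon$ on every instance of volume at most $N$. It has width $O(\log^4N)$, uses $J=O(\log N)$ wavelet scales, and has parameters of magnitude $N^{O(1)}$. All implied constants are universal.*

**Remark 1.** By Theorem 1(iii), any filter network with this guarantee has depth at least $\min\{N/16,\frac13\log_2(1/\varepsilon)\}$. Thus, for any fixed $c>0$, Theorem 2 is optimal up to a factor $O(\log\log N)$ throughout the range $2^{-N}\le\varepsilon\le N^{-c}$. Small errors matter here. When labels are scarce, harmonic extensions can be nearly constant away from $S$ [27], and predicted classes then depend on small differences.

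The theorem extends to infinitely deep propagation with a separate restart probability at each node.

**Corollary 1.** *Let $y:V\to[0,1]$, and let $a:V\to\{0,\frac1N,\frac2N,\dots,1\}$ be not identically zero. Supply $a$ as input in place of $\mathbf 1_S$. Then Theorem 2 holds with $\bar y$ replaced by the limit of the iteration $x\leftarrow(1-a)Tx+ay$. The weights do not depend on $a$.*

The key to Theorem 2 is the following estimate.

**Theorem 3.** *There is a universal constant $C_0\ge1$ such that, for every graph of volume at most $N$, every nonempty $S$, and every choice of probes $u_0,\dots,u_K$,*

$$\frac1{C_0r}\,H^{-1}\ \preceq\ \sum_{k=1}^{K-1}\beta_kR_k\beta_k\ \preceq\ C_0r\,H^{-1}\qquad\text{on }\mathcal F.$$

In words, the effect of the labeled set on the Green operator is captured, up to $O(\log\log N)$, by letting each node select at most $r$ diffusion scales.

*Proof Sketch.* A probe satisfies a one-sided differential inequality. Consequently, multiplication by $\beta_k$ makes a signal of scale $k$ vanish on $S$ at only a constant cost in energy. At most $r$ attention weights are nonzero at any node, which gives the upper bound.

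For the lower bound, we split $f\in\mathcal F$ among the scales and bound the total energy of the pieces. Wherever $\beta_k\ne0$, the increment $\psi_{k^+}-\psi_{k^-}$ is bounded below. A Hardy inequality controls all increments at one level simultaneously. We therefore pay once for each of the $r$ levels, rather than once for each of the $K$ scales. See Appendices A.2 and A.3. ∎

It remains to compute probes without first solving a Dirichlet problem.

**Lemma 1.** *If $\|\hat R_k-R_k\|_{\infty\to\infty}\le2^{-18}$, then the iterates in Eq. 5 satisfy $0\le\mu^j\le2^{15}$, and $R_k\bar\mu_k$ is a probe at scale $k$.*

**Lemma 2.** *Fix $A\ge1$. For each $k$ there is a polynomial $\hat R_k$ in $T$, with coefficients independent of $G$, such that $\|\hat R_k-R_k\|_{\infty\to\infty}\le N^{-A}$. An Sc-GCN applies it in $O(\log\log N)$ layers, with width $O(\log^3N)$, $J=O(\log N)$, and parameters of magnitude $N^{O(1)}$.*

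*Proof Sketch for Theorem 2.* By the two lemmas, the attention weights are available after $O(\log N\log\log N)$ layers. In Eq. 7, each $R_k$ can be replaced by a sum of dyadic low-pass filters at the cost of a constant factor. The resulting preconditioner takes constantly many layers to apply and gives condition number $O(r^2)$. Chebyshev iteration then reaches accuracy $\varepsilon$ in $O(r\log(N/\varepsilon))$ steps. See Appendices A.4–A.6. ∎

**Remark 2.** Theorem 2 concerns expressive power in exact arithmetic. It does not assert that training finds these weights. It also counts each wavelet as a given filter, as [1] does. The largest diffusion time is polynomial in $N$, so the depth bound is not a bound on sparse matrix-vector products. The filter bank is computed once per graph and serves all labeled sets.

## 6 Conclusion

We have shown that one hybrid scattering network reproduces infinitely deep label propagation on all graphs of a given size in nearly logarithmic depth. Wavelets supply the range, and node-wise attention adapts them to the labeled set. Without long-range filters or without adaptivity, polynomial depth is necessary. Two questions remain open: whether the factor $\log\log N$ can be removed, and how much depth is needed at constant accuracy.

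## Appendix A

### A.1 Proof of Theorem 1

**(i)** Number the nodes $0,\dots,3m$ and label the endpoints $0$ and $1$, so that $\bar y(i)=i/(3m)$. By induction, the nodes $\ell+1,\dots,3m-\ell-1$ have identical features after $\ell$ layers. For $\ell<m$ these include the nodes $m$ and $2m$, whose targets differ by $1/3$.

**(ii)** Give one node the label $0$ and $s$ nodes the label $1$, where $0\le s\le n-2$. The target at an unlabeled node is $s/(s+1)$.

On the complete graph, every filter is a linear combination of $I$ and the all-ones matrix. Features are constant on each of the three node types, whose multiplicities are $1$, $s$ and $n-1-s$. By induction, each feature after $\ell$ layers is a polynomial in $s$ of degree at most $\ell$.

Let $L$ be the depth, let $p(s)$ be the output at an unlabeled node, and let $c:=\max_{0\le s\le n-2}|p'(s)|$, with $s$ real. Since $p(0)\le\frac18$ and $p(1)\ge\frac38$, we have $c\ge\frac14$. At the integers $0,\dots,n-2$, the values of $p$ lie between $-\frac18$ and $\frac98$. Hence its oscillation on the whole interval is at most $\frac54+c$.

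Markov's inequality bounds the derivative of a polynomial by its squared degree, times its oscillation, divided by the length of the interval. Thus $L^2\ge(n-2)\,c/(\frac54+c)\ge(n-2)/6$.

**(iii)** Take nodes $(i,s)$ for $0\le i\le L$ and $s=\pm1$. For $1\le i\le L$ and $s,s'=\pm1$, add a *connector* $(i,s,s')$ adjacent to $(i-1,s)$ and $(i,s')$. This graph is connected and has volume $16L$. Give $(0,1)$ the label $1$. Give the label $0$ to $(0,-1)$ and to all connectors with $s\ne s'$.

Then $\bar y(L,-1)=0$. The non-lazy walk has the same hitting distribution as the lazy one. From $(L,1)$, it follows the direct unlabeled route to $(0,1)$ with probability $2^{-1}2^{-L}4^{-(L-1)}$. Hence $\bar y(L,1)\ge2\cdot8^{-L}$. It suffices to show that the nodes $(L,\pm1)$ receive the same output.

Reversing all signs is a graph automorphism, so filters preserve the splitting of signals into even and odd parts. The odd signals have the following basis, where each signal vanishes at all nodes not listed:

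$$\xi_i(i,s)=s,\qquad \xi_i^+(i+1,s,s')=s\quad(i<L),\qquad \xi_i^-(i,s,s')=s'\quad(i>0).$$

Let $U_i$ be the span of the basis signals with subscript $i$. Omitting undefined terms, we have $W\xi_i=\xi_i^++\xi_i^-$ and $W\xi_i^\pm=2\xi_i$. Each basis signal is also an eigenvector of $D$. Therefore every filter preserves every $U_i$.

For $\ell\ge1$, let $V_\ell$ consist of the nodes $(i,s)$ with $i<\ell$ and the connectors $(i,s,s')$ with $i\le\ell$. Signals in $U_0+\dots+U_{\ell-1}$ are supported in $V_\ell$. Odd signals supported in $V_\ell$ lie in $U_0+\dots+U_\ell$.

The odd parts of the columns of $X^0$ lie in $U_0$. Suppose that those of $X^{\ell-1}$ lie in $U_0+\dots+U_{\ell-1}$. Then all arguments of $\operatorname{AGG}_\ell$ are even outside $V_\ell$, and so is $X^\ell$. In particular, the odd parts of $X^\ell$ lie in $U_0+\dots+U_\ell$. By induction, $X^L$ is even outside $V_L$, and $(L,\pm1)\notin V_L$. ∎

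### A.2 Auxiliary Lemmas for Theorem 3

Fix probes $u_0,\dots,u_K$. We write

$$h_k:=\psi_{k^+}-\psi_{k^-}\ge0,\qquad \mathcal E_k(g):=\mathcal E(g)+\lambda_k\|g\|^2 .$$

For an edge $e=\{v,v'\}$, we put $|g|_e:=\max\{|g(v)|,|g(v')|\}$.

**Lemma 3.** *Let $v\notin S$.*

*(a) There is a $k$ with $\beta_k(v)=1$.*

*(b) If $\beta_k(v)\ne0$, then $h_k(v)\ge1/64$. At most one such $k$ exists at each level.*

*Proof.* (a) Call a dyadic interval with endpoints $a<b$ in $\{0,\dots,K\}$ a *bracket* if $u_a(v)\le\theta$ and $u_b(v)\ge\frac12$.

The whole interval is a bracket. Indeed, $\tau\ge1$ gives $u_0(v)\le9\rho_0\le\theta$. Moreover, $(H+\lambda_K)(1-\psi_K)=\lambda_K\Pi\mathbf 1$, so Eq. 1 gives

$$\|1-\psi_K\|_\infty\le2N^{5/2}\lambda_K\le\tfrac12 .$$

Hence $u_K(v)\ge\frac12$.

No bracket has length one. We have $\rho_{a+1}^2\le\rho_a$, so Jensen's inequality gives $\psi_{a+1}^2\le\psi_a$. By Eq. 4, $u_a(v)\le\theta$ then implies $u_{a+1}(v)\le9\sqrt\theta<\frac12$.

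Now take a shortest bracket and let $k$ be its midpoint. Neither half is a bracket, so $\theta<u_k(v)<\frac12$. All three factors in Eq. 6 therefore equal one.

(b) If $\beta_k(v)\ne0$, then $u_{k^-}(v)<2\theta$ and $u_{k^+}(v)>\frac14$. By Eq. 4, $\psi_{k^-}(v)<\frac1{256}$ and $\psi_{k^+}(v)>\frac1{36}$. This proves the first claim. The second follows because $\psi_j(v)$ increases with $j$, and the intervals at one level have disjoint interiors. ∎

The next two lemmas use the ground state identity

$$\mathcal E(\varphi g)=\sum_{e=\{v,v'\}}c_e\,\varphi(v)\varphi(v')\,|\nabla_eg|^2+\langle g^2,\varphi\,\Delta\varphi\rangle. \tag{8}$$

It holds for all signals $\varphi$ and $g$. To see this, let primes denote values at $v'$ and sum the following identity over edges with weights $c_e$:

$$(\varphi g-\varphi'g')^2=\varphi\varphi'(g-g')^2+(\varphi-\varphi')(\varphi g^2-\varphi'g'^2).$$

**Lemma 4.** *Let $\Gamma_k(g):=\sum_ec_e|g|_e^2\,|\nabla_eu_k|^2$, and let $\phi\in\{\phi_-,\phi_0,\phi_+\}$.*

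*(a) For every signal $g$, both $\Gamma_k(g)$ and $\mathcal E(\phi(u_k)g)$ are at most $C\,\mathcal E_k(g)$.*

*(b) For $g\in\mathcal F$, both are at most $C\,\mathcal E(g)$.*

*Proof.* Let $\varphi$ be either $u_k$ or $9-u_k$, so that $0\le\varphi\le9$. The product rule gives $|g|_e|\nabla_e\varphi|\le|\nabla_e(\varphi g)|+9|\nabla_eg|$. Hence

$$\Gamma_k(g)\le2\,\mathcal E(\varphi g)+162\,\mathcal E(g).$$

For (a), take $\varphi=9-u_k$. Since $(\Delta+\lambda_k)u_k\ge0$, we have $\Delta\varphi\le9\lambda_k$. Eq. 8 then gives $\mathcal E(\varphi g)\le81\,\mathcal E_k(g)$.

For (b), take $\varphi=u_k$. Outside $S$ we have $\Delta\varphi=-\lambda_ku_k\le0$, and on $S$ we have $g=0$. Eq. 8 then gives $\mathcal E(\varphi g)\le81\,\mathcal E(g)$.

Finally, $0\le\phi\le1$ and $\phi$ is $2^9$-Lipschitz, so $\mathcal E(\phi(u_k)g)\le2\,\mathcal E(g)+2^{19}\,\Gamma_k(g)$. ∎

**Lemma 5.** *Let $0\le a_0<\dots<a_m\le K$ be integers, and put*

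$$\zeta:=\sum_{i=1}^m(\lambda_{a_{i-1}}-\lambda_{a_i})\,\psi_{a_{i-1}}\psi_{a_i}.$$

*Then, for all $f\in\mathcal F$,*

$$\langle\zeta,f^2\rangle\le16\,\mathcal E(f),\qquad \sum_{i=1}^m\mathcal E\big((\psi_{a_i}-\psi_{a_{i-1}})f\big)\le17\,\mathcal E(f). \tag{9}$$

*Proof.* For $Q\subseteq V\setminus S$, let $p_Q(v)$ be the probability that the walk from $v$ reaches $Q$ before $S$. This signal is harmonic outside $Q\cup S$. It therefore minimizes $\mathcal E$ among signals equal to $1$ on $Q$ and $0$ on $S$. We first prove that

$$\langle\zeta,\mathbf 1_Q\rangle\le\mathcal E(p_Q). \tag{10}$$

An *excursion* is a sequence $\mathbf v=(v_0,\dots,v_t)$, with $t\ge2$, whose endpoints lie in $S$ and whose other entries do not. Give it the weight $\nu(\mathbf v):=d_{v_0}\prod_{i=1}^tT(v_{i-1},v_i)$. Cutting an excursion at an interior time and reversing its first part produces two walks stopped at $S$. By reversibility, for $v\notin S$,

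$$d_v\,\psi_a(v)\psi_b(v)=\sum_{\mathbf v}\nu(\mathbf v)\sum_{s=1}^{t-1}\mathbf 1\{v_s=v\}\,\rho_a^s\rho_b^{t-s}.$$

Since $\lambda_a-\lambda_b=\rho_a^{-1}-\rho_b^{-1}$, summing a geometric series gives

$$(\lambda_a-\lambda_b)\sum_{s=1}^{t-1}\rho_a^s\rho_b^{t-s}=\rho_b^{t-1}-\rho_a^{t-1}.$$

Over the pairs $(a,b)=(a_{i-1},a_i)$, the right side telescopes to at most one. Hence $\langle\zeta,\mathbf 1_Q\rangle$ is at most the total weight of the excursions that meet $Q$. The walk returns to $S$ almost surely, so this weight equals

$$\sum_{v\in S}d_v(Tp_Q)(v)=\langle p_Q-1,\Delta p_Q\rangle=\mathcal E(p_Q).$$

This proves Eq. 10.

For $j\in\mathbb Z$, let $Q_j:=\{|f|\ge2^j\}$ and $f_j:=[2^{1-j}|f|-1]$. Then $f_j=1$ on $Q_j$ and $f_j=0$ on $S$, so $\mathcal E(p_{Q_j})\le\mathcal E(f_j)$. The signals $2^{j-1}f_j$ are successive truncations of $|f|$, so $\sum_j2^{j-1}|\nabla_ef_j|\le|\nabla_ef|$ on every edge. Therefore

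$$\langle\zeta,f^2\rangle\le\sum_j4^{j+1}\langle\zeta,\mathbf 1_{Q_j}\rangle\le16\sum_j4^{j-1}\mathcal E(f_j)\le16\,\mathcal E(f).$$

For the second inequality, let $\varphi_i:=\psi_b-\psi_a$ with $(a,b)=(a_{i-1},a_i)$. Outside $S$,

$$\Delta\varphi_i=\lambda_a\psi_a-\lambda_b\psi_b\le(\lambda_a-\lambda_b)\psi_a .$$

Since $0\le\varphi_i\le\psi_b$, it follows that $\sum_i\varphi_i\Delta\varphi_i\le\zeta$ outside $S$. Also $\sum_i\varphi_i\le1$, so $\sum_i\varphi_i(v)\varphi_i(v')\le1$. Summing Eq. 8 over $i$ gives $\sum_i\mathcal E(\varphi_if)\le\mathcal E(f)+\langle\zeta,f^2\rangle$. ∎

### A.3 Proof of Theorem 3

Sums over $k$ run from $1$ to $K-1$.

**Upper bound.** Let $g$ be any signal. Since $u_k\ge1$ on $S$, the signal $\phi_0(u_k)g$ lies in $\mathcal F$. Applying Lemma 4(a) once and Lemma 4(b) twice gives $\mathcal E(\beta_kg)\le C\,\mathcal E_k(g)$.

By Lemma 3(b), at most $2r$ of the $\beta_k$ are nonzero at the endpoints of any edge. By Cauchy–Schwarz, all signals $g_1,\dots,g_{K-1}$ satisfy

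$$\mathcal E\Big(\sum_k\beta_kg_k\Big)\le Cr\sum_k\mathcal E_k(g_k).$$

Given $b\in\mathcal F$, choose $g_k=R_k\beta_kb$. Then $\sum_k\beta_kg_k=\mathcal Bb\in\mathcal F$ and $\sum_k\mathcal E_k(g_k)=\langle b,\mathcal Bb\rangle$. Hence

$$\langle b,\mathcal Bb\rangle^2\le\langle b,H^{-1}b\rangle\,\mathcal E(\mathcal Bb)\le Cr\,\langle b,H^{-1}b\rangle\,\langle b,\mathcal Bb\rangle,$$

which proves $\mathcal B\preceq CrH^{-1}$.

**Lower bound.** Regard $\beta(v)=(\beta_k(v))_k$ as a Euclidean vector. By Lemma 3(a), $|\beta(v)|\ge1$ outside $S$. Define $\gamma(v):=\beta(v)/|\beta(v)|^2$ there, and $\gamma(v):=0$ on $S$. Then $|\gamma|\le1$ and $0\le\gamma_k\le\beta_k$. For $v,v'\notin S$,

$$|\gamma(v)-\gamma(v')|=\frac{|\beta(v)-\beta(v')|}{|\beta(v)|\,|\beta(v')|}\le|\beta(v)-\beta(v')|.$$

Every $f\in\mathcal F$ decomposes as $f=\sum_k\beta_k\gamma_kf$. We claim that

$$\sum_k\mathcal E_k(\gamma_kf)\le Cr\,\mathcal E(f). \tag{11}$$

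First, $\gamma_k\le u_k/\theta\le9\psi_k/\theta$ and $\lambda_k\psi_k^2\le2(\lambda_k-\lambda_{k+1})\psi_k\psi_{k+1}$. The first part of Eq. 9, with $a_i=i$, yields

$$\sum_k\lambda_k\|\gamma_kf\|^2\le C\,\mathcal E(f).$$

Next, let $m_e$ be the smaller of the two values of $|f|$ at the endpoints of $e$. Expanding the product rule so that the difference of $\gamma$ multiplies this smaller value gives

$$\sum_k|\nabla_e(\gamma_kf)|^2\le2|\nabla_ef|^2+2m_e^2\sum_k|\nabla_e\beta_k|^2. \tag{12}$$

This includes the edges that meet $S$, because $m_e=0$ on them.

If $|\nabla_e\beta_k|\ne0$, then $\beta_k\ne0$ at some endpoint of $e$. Lemma 3(b) then gives $m_e\le64\,|h_kf|_e$. The three factors of $\beta_k$ are bounded Lipschitz functions of probes, so

$$\sum_ec_em_e^2|\nabla_e\beta_k|^2\le C\sum_{j\in\{k^-,k,k^+\}}\Gamma_j(h_kf)\le C\,\mathcal E(h_kf),$$

where the last step is Lemma 4(b).

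The intervals at level $l$ are consecutive, with endpoints $a_i=i\,2^{l+1}$. By the second part of Eq. 9, the sum of $\mathcal E(h_kf)$ over one level is at most $17\,\mathcal E(f)$. Summing over the $r$ levels and using Eq. 12 proves Eq. 11.

Finally, given $b\in\mathcal F$, put $f=H^{-1}b$. Since $\mathcal E_k$ is the quadratic form of $R_k^{-1}$, Cauchy–Schwarz and Eq. 11 give

$$\mathcal E(f)=\langle b,f\rangle=\sum_k\langle\beta_kb,\gamma_kf\rangle\le\langle b,\mathcal Bb\rangle^{1/2}\big(Cr\,\mathcal E(f)\big)^{1/2}.$$

Thus $\langle b,H^{-1}b\rangle=\mathcal E(f)\le Cr\,\langle b,\mathcal Bb\rangle$. ∎

### A.4 Proof of Lemma 1

We drop the index $k$ and put $z^j:=R\mu^j$. We show by induction that $\mu^j\ge0$ and $z^j\le\frac94$. The case $j=0$ follows from $\lambda R\mathbf 1=\mathbf 1$.

Assume the claim for $\mu=\mu^j$ and $z=z^j$. Then

$$\mu=(1+\lambda)z-Tz\le\tfrac94(1+\lambda)\le2^{15}, \tag{13}$$

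so $|\hat R\mu-z|\le\frac18$. Consequently,

$$\tfrac12\big(\tfrac{23}8-z\big)\mu\ \le\ \mu^{j+1}\ \le\ \tfrac12\big(\tfrac{25}8-z\big)\mu. \tag{14}$$

In particular, $\mu^{j+1}\ge0$, and its support is again $S$.

The inequality $a^2-b^2\le2a(a-b)$ implies $\Delta(z^2)\le2z\,\Delta z$. Hence $(\Delta+\lambda)(z^2)\le2z\mu$. Since $R$ has nonnegative entries, we obtain $z^2\le2R(z\mu)$. Applying $R$ to Eq. 14 now gives

$$z^{j+1}\le\tfrac{25}{16}z-\tfrac14z^2\le\tfrac94 .$$

The last step holds because the quadratic increases for $z\le\frac94$ and equals $\frac94$ at that point. This completes the induction and shows that $R\bar\mu\le9$.

For $0\le x\le\frac94$ we have $\ln(\frac{23}{16}-\frac x2)\ge\frac13-x$, by concavity and a check at the two endpoints. Fix $v\in S$. Eqs. 13 and 14 yield

$$\frac M3-\sum_{j<M}z^j(v)\le\ln\frac{\mu^M(v)}{\mu^0(v)}\le\ln\frac{9(1+\lambda)}{4\lambda}\le\ln(5N^{10})\le\frac M{12}.$$

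Therefore $(R\bar\mu)(v)=\frac4M\sum_{j<M}z^j(v)\ge1$. ∎

### A.5 Proof of Lemma 2

Let $m$ be the smallest power of two with $m\ge(A+12)\log_2N$. We first approximate each power $T^s$ with $2m\le s<mN^{10}$.

Choose $i$ with $m\le x<2m$, where $x:=s/2^i$. For an eigenvalue $\omega\in(0,1]$ of $T$, write $\omega^{2^i}=e^{-a}$. Interpolate the function $t\mapsto e^{-at}$ at $t=m,\dots,2m-1$, and let $L_j$ be the Lagrange basis polynomials. We have $\prod_{j=m}^{2m-1}\max\{1,|x-j|\}\le m!$. The remainder formula therefore gives

$$\Big|\omega^s-\sum_{j=m}^{2m-1}L_j(x)\,\omega^{j2^i}\Big|\le\frac{a^me^{-am}}{m!}\prod_j|x-j|\le(ae^{-a})^m\le e^{-m}.$$

The bound is trivial for $\omega=0$. The coefficients do not depend on $\omega$, and $|L_j(x)|\le m\binom{m-1}{j-m}=N^{O(1)}$.

Define $\hat R_k$ from the series $\sum_s\rho_k^{s+1}T^s$ as follows. Keep the terms with $s<2m$, discard those with $s\ge mN^{10}$, and interpolate the rest. The coefficients of the series sum to $1/\lambda_k\le N^{10}$, and $\rho_k^{N^{10}}\le\frac12$. Hence $\|\hat R_k-R_k\|\le2^{1-m}N^{10}$. Passing to the maximum norm costs a factor $\sqrt N$, which leaves an error of at most $N^{-A}$.

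The polynomial $\hat R_k$ involves only the powers $T^{j2^i}$ with $j<2m$ and $2^i\le N^{10}$. There are $O(\log^2N)$ of these. By the binary expansion of $j$, each is a product of at most $\log_2(2m)$ dyadic powers with exponents at most $mN^{10}$. We apply them in parallel, using the elementary operations of Sec. 4.1, and take the linear combination. This gives the stated depth, width and parameter bounds. ∎

### A.6 Proof of Theorem 2

**Computing the attention weights.** Let $A\ge5$ be a universal constant, fixed below, and take $\hat R_k$ from Lemma 2. Since $N^{-A}\le2^{-18}$, Lemma 1 shows that the signals $u_k:=R_k\bar\mu_k$ are probes. Let $\beta_k$ be their attention weights.

The network runs Eq. 5 and computes $\hat u_k:=\hat R_k\bar\mu_k$. It inserts these signals into Eq. 6 and multiplies by $1-\mathbf 1_S$. This produces signals $\hat\beta_k\in\mathcal F$ with

$$0\le\hat\beta_k\le1,\qquad \|\hat\beta_k-\beta_k\|_\infty\le CN^{-A}.$$

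The computation takes $O(\log N\log\log N)$ layers of width $O(\log^4N)$.

**A preconditioner of constant depth.** Put

$$\tilde R_k:=\lambda_k^{-1}I\quad(k\le13),\qquad \tilde R_k:=I+\sum_{i=0}^{k-14}2^iT^{2^i}\quad(k>13).$$

We claim that $R_k\preceq\tilde R_k\preceq4R_k$. This is clear for $k\le13$, where $\lambda_k\ge1$.

For $k>13$, let $t:=1/\lambda_k$, let $\omega=1-x$ be an eigenvalue of $T$, and put $\Sigma:=\sum_{s=0}^{t-1}\omega^s$. Grouping terms into dyadic blocks shows that the corresponding eigenvalue of $\tilde R_k$ lies between $\Sigma$ and $2\Sigma$. The bounds $(1-x)^t\le(1+tx)^{-1}$ and $\Sigma\le\min\{t,1/x\}$ give

$$(x+\lambda_k)^{-1}\le\Sigma\le2(x+\lambda_k)^{-1},$$

which proves the claim.

Let $\hat{\mathcal B}:=\sum_k\hat\beta_k\tilde R_k\hat\beta_k$. It differs from $\sum_k\beta_k\tilde R_k\beta_k$ by at most $CKN^{10-A}$ in operator norm. Fix $A$ so that this is at most $1/(2C_0r)$ for all $N\ge16$. Since $H^{-1}\succeq I$, Theorem 3 gives

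$$aH^{-1}\preceq\hat{\mathcal B}\preceq a'H^{-1},\qquad a:=\frac1{2C_0r},\quad a':=5C_0r .$$

Thus $\hat{\mathcal B}H$ is self-adjoint on $\mathcal F$ for the inner product defined by $\mathcal E$, and its spectrum lies between $a$ and $a'$.

**Residual correction.** Starting from $x^{-1}=x^0=y$, the network iterates

$$x^{j+1}=x^j+\sigma_j(x^j-x^{j-1})-\eta_j\,\hat{\mathcal B}\Delta x^j .$$

We have $\hat{\mathcal B}=\Pi\hat{\mathcal B}\Pi$ and $\Pi\Delta\bar y=0$. Hence $x^j-\bar y=p_j(\hat{\mathcal B}H)(y-\bar y)\in\mathcal F$, where the polynomial $p_j$ is determined by the scalars.

We take the scalars of Chebyshev iteration [28, Sec. 12.3]. They depend only on $a$ and $a'$, and they satisfy $0\le\sigma_j\le1$ and $0\le\eta_j\le4/(a+a')$. They ensure that $|p_j|\le2\exp(-2j\sqrt{a/a'})$ between $a$ and $a'$. Since $\mathcal E(y-\bar y)\le\|y-\bar y\|^2\le N$, Eq. 1 gives

$$\|x^j-\bar y\|_\infty\le3N\exp\Big(-\frac{j}{2C_0r}\Big).$$

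It therefore suffices to take $\lceil2C_0r\ln(3N/\varepsilon)\rceil$ steps. Each step uses a constant number of layers of width $O(\log^3N)$.

By Lemma 1 and the last display, every signal in the computation has magnitude $N^{O(1)}$. The constant $c$ in Sec. 4.1 can therefore be taken of that size. All parameters depend only on $N$ and $\varepsilon$. ∎

### A.7 Proof of Corollary 1

Apart from the ability to apply dyadic powers of $T$, the proof of Theorem 2 uses only the following facts:

- $T$ is stochastic, irreducible, self-adjoint and positive semidefinite for masses $d_v\ge1$ with sum at most $N$.
- Every nonzero conductance $d_vT(v,v')$ is at least $\frac12$.

Put $\pi_v(1):=a(v)$ and $\pi_v(0):=1-a(v)$. On the pairs $(v,i)$ with $\pi_v(i)>0$, define

$$T'\big((v,i),(v',i')\big):=T(v,v')\,\pi_{v'}(i'),\qquad d'_{(v,i)}:=N^2d_v\pi_v(i).$$

Let $U$ copy a signal from $v$ to the pairs $(v,i)$, and let $U^*$ average over $i$ with weights $\pi_v$. These maps are adjoint up to the common factor $N^2$ in the masses. Moreover, $U^*U=I$ and $T'=UTU^*$. Since $T(v,v)\ge\frac12$ and every nonzero $\pi_v(i)$ is at least $1/N$, the chain $T'$ has all the listed properties, with $N^3$ in place of $N$.

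Give each pair $(v,1)$ the label $y(v)$, and let $\bar y'$ be the harmonic extension for $T'$. Then $x:=U^*\bar y'$ satisfies $x=(1-a)Tx+ay$. The matrix $(1-a)T$ has spectral radius less than one, so $x$ is the required limit.

Finally, $(T')^s=UT^sU^*$ for $s\ge1$. A network on $G$ can therefore run the construction for $T'$ by storing both copies of a signal at each node. It masks absent copies with the indicator $[N\pi_v(i)]$ and applies $U^*$ at the end. This changes depth and width by constant factors. ∎
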